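\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\NID}{N_{\mathrm{ID}}}
\newcommand{\NIDF}{N_{\mathrm{IDF}}}
\newcommand{\CID}{C^{\mathrm d}_{\mathrm{ID}}(\mathcal P)}
\newcommand{\CIDF}{C^{\mathrm d}_{\mathrm{IDF}}(\mathcal P)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Pois}{Pois}

\begin{document}
\title{Identification over Poisson ISI Channels: Exact Capacities for Sublinear Memory, With and Without Feedback}
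\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molecules that linger in the medium cause inter-symbol interference (ISI) in molecular communication. We study deterministic identification (DI) over the discrete-time Poisson channel with peak and average power constraints, block length $n$ and $K+1$ ISI taps. For $K=\lfloor n^\kappa\rfloor$, earlier work placed the DI capacity between $\frac{1-\kappa}{4}$ and $\frac{1+\kappa}{2}$. We determine it for every sequence of tap profiles, with a strong converse. For positive dark current and $K=o(n)$, it is given by an integral of the logarithm of the frequency response. For arbitrary dark current, including zero, and arbitrary $K$, it is given by a variational formula. The capacity never exceeds $\frac12$, and it equals $\frac12$ when the first tap is bounded away from zero. For each $0<\kappa<1$, every value in $[0,\frac12]$ occurs, so the earlier lower bound needs a hypothesis on the taps. With noiseless feedback and $K=o(n)$, we show that the double exponential capacity is the entropy of a single Poisson distribution, whatever the taps.
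\end{abstract}

\section{Introduction}
\label{sec:intro}

In molecular communication (MC), a sender controls how many molecules it releases, and a receiver counts those that arrive \cite{nakano}. The standard model for the counts is the discrete-time Poisson channel (DTPC). Limits on the supply of molecules enter the model as peak and average power constraints, and background molecules enter as a dark current \cite{gohari}.

A receiver that triggers an alarm or releases a drug only needs to know whether one particular message was sent. This is the identification problem of Ahlswede and Dueck \cite{AD}. With a deterministic encoder and a continuous input alphabet, the number of messages typically grows like $n^{nR}$ in the block length $n$ \cite{DIPoisson,CDBW24}. For the memoryless Gaussian and Poisson channels, the deterministic identification (DI) capacity in this scale was at first only bounded, with achievable rate $\frac14$. The galaxy codes of \cite{galaxy} improved this rate for the Gaussian channel by arranging codewords on nested spheres. Colomer, Deppe, Boche and Winter optimized that idea and proved that the capacity is $\frac12$, both for the Gaussian channel \cite{CDBWGauss} and for the memoryless DTPC \cite{CDBWBern}. Huffmann and Boche obtained the same value for Gaussian noise with memory, using lattices \cite{HB}.

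Noiseless feedback changes the scale. The channel outputs become randomness shared by the two parties, and the number of messages grows doubly exponentially. For a discrete memoryless channel of positive transmission capacity, the capacity of deterministic identification with feedback (DIF) is the largest output entropy that one input letter can produce \cite{ADF}.

Less is known under inter-symbol interference (ISI), especially when the memory $K$ grows with $n$. For the DTPC with about $n^\kappa$ taps, $0\le\kappa<1$, Salariseddigh et al.\ \cite{ISI} stated the bounds $\frac{1-\kappa}{4}$ and $\frac32+\kappa$ on the DI capacity. The work closest to ours is that of Zhao, Colomer, Boche and Deppe \cite{ZCBD}, who narrowed this to
\begin{equation}\label{eq:old}
\frac{1-\kappa}{4}\le \CID\le\frac{1+\kappa}{2}
\end{equation}
and gave a lower bound on the DIF capacity. Bounds for Gaussian ISI channels and for affine Poisson channels appear in \cite{GaussISI} and \cite{affine}. The bounds \eqref{eq:old} depend only on the number of taps, and their gap widens with $\kappa$.

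Here we replace \eqref{eq:old} by an equality, which depends on the shape of the taps. For positive dark current and $K\le n$, we bound the logarithm of the optimal code size from both sides by one functional of the frequency response, at every block length and for all error probabilities. For $K=o(n)$ this gives the capacity, and in examples of zero capacity it still gives the order of growth. A second, variational formula covers zero dark current and arbitrary $K$. It follows that, for $0<\kappa<1$, the best possible bounds valid for all profiles are $0$ and $\frac12$. In particular, the lower bound in \eqref{eq:old} fails for some profiles whose first tap vanishes as $n$ grows. If the first tap stays bounded away from zero, the capacity is exactly $\frac12$. We also determine the DIF capacity for $K=o(n)$.

The main tool is Lemma~\ref{lem:code}. It extracts a DI code from any well-separated set of mean vectors in $\R^r$ and keeps a fraction $2^{-O(r)}$ of the points. This lets us code only on the frequencies that survive the ISI, at a constant cost for each frequency used.

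\textit{Outline}: Section~\ref{sec:main} describes the channel and states the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Main Results}
\label{sec:main}

Logarithms are natural unless a base is shown. We write $z^+=\max\{z,0\}$, $\ln^+z=(\ln z)^+$ and $[N]=\{1,\dots,N\}$. The norm $\norm{\cdot}$ is Euclidean. Square roots of vectors, and inequalities between vectors, are taken entrywise.

We use the channel $\mathcal P$ of \cite{ZCBD}. It has a slot duration $T_s>0$, a dark current $\lambda_0\ge0$ and a \emph{profile} $\bp=(p_0,\dots,p_K)$, where $p_k\ge0$ and $\sum_kp_k=1$. Put $m=n+K$, and let $P$ be the $m\times n$ matrix $P_{t,t'}=p_{t-t'}$, with $p_k=0$ for $k\notin\{0,\dots,K\}$. Its columns sum to $1$ and its rows to at most $1$. Given release rates $x=(x_1,\dots,x_n)$, the counts $Y_1,\dots,Y_m$ are independent, with
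\[
Y_t\sim\Pois(\mu_t(x)),\qquad \mu_t(x)=\lambda_0+T_s(Px)_t .
\]
Their joint law is denoted $W(\cdot|x)$. An input is \emph{admissible} if
\begin{equation}\label{eq:power}
0\le x_t\le\hat E\quad\text{for all }t\in[n],\qquad\text{and}\qquad\sum_{t=1}^nx_t\le n\bar E,
\end{equation}
where $\hat E,\bar E>0$. Set
\[
E=\min\{\hat E,\bar E\},\qquad B=\lambda_0+T_s\hat E .
\]
Every $x\in[0,E]^n$ is admissible. Every admissible $x$ satisfies $\sum_tx_t\le nE$ and $\lambda_0\le\mu_t(x)\le B$. In asymptotic statements, $K$ and $\bp$ may depend on $n$. All other parameters, including the error probabilities, are fixed unless we say otherwise.

\begin{definition}
Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,K,\lambda_1,\lambda_2)$ DI code consists of admissible inputs $u_i$ and sets $\mathcal D_i\subset\mathbb N_0^m$, $i\in[N]$, such that
\[
W(\mathcal D_i^c|u_i)\le\lambda_1,\qquad W(\mathcal D_{i'}|u_i)\le\lambda_2\qquad\text{for all }i\text{ and all }i'\ne i .
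\]
\end{definition}

Let $\NID$ be the largest size of such a code. The DI capacity is
\begin{equation}\label{eq:cap}
\CID=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}\frac{\ln\NID}{n\ln n}.
\end{equation}
The profile enters the first result through its frequency response:
\[
\hat p(\theta)=\sum_{k=0}^Kp_ke^{\ii k\theta},\qquad
I_{\bp}(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln^+\big(s|\hat p(\theta)|\big)\,d\theta\quad(s>0).
\]
The error probabilities enter through
\[
L=\max\Big\{1,\ln\frac1{\lambda_1},\ln\frac1{\lambda_2}\Big\},\qquad
\Delta=-\ln\big(1-(1-\lambda_1-\lambda_2)^2\big).
\]

\begin{theorem}\label{thm:spectral}
Let $\lambda_0>0$. For every $n$, every $K\le n$, every profile, and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\begin{equation}\label{eq:main}
n\,I_{\bp}\Big(c_1\sqrt{n/L}\Big)\le\ln\NID\le(n+K)\,I_{\bp}\Big(c_2\sqrt{n/\Delta}\Big),
\end{equation}
where $c_1=2^{-62}T_sE/(4B+3)$ and $c_2=4T_s\sqrt{\hat EE/\lambda_0}$. If $K=o(n)$, in particular if $K=\lfloor n^\kappa\rfloor$ with $0\le\kappa<1$, then
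\begin{equation}\label{eq:formula}
\CID=\liminf_{n\to\infty}\frac1{2\pi}\int_{-\pi}^{\pi}\left(\frac12+\frac{\ln|\hat p(\theta)|}{\ln n}\right)^{\!+}d\theta ,
\end{equation}
and the strong converse holds: the $\liminf$ in \eqref{eq:cap} is the same for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.
\end{theorem}

If $\lambda_1=\lambda_2\le\frac13$, then $L/10\le\Delta\le L$. The two arguments of $I_{\bp}$ in \eqref{eq:main} then differ by a bounded factor, however small the errors are. For example, for $\lambda_1=\lambda_2=e^{-n^\beta}$ with $0<\beta<1$, the optimal rate is \eqref{eq:formula} with $\frac{1-\beta}2$ in place of $\frac12$. The bounds also cover the shrinking slots $T_s\propto1/K$ considered in \cite{ISI}. There $c_1$ and $c_2$ are both of order $T_s$, so $\hat p$ is replaced by $T_s\hat p$ in \eqref{eq:formula}.

Without dark current, the sender can make some slots nearly silent, and hence sensitive to very weak taps. To account for this, take a reference input $\nu\in[0,E]^n$ and define
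\[
(G_\nu)_{t,t'}=\frac{T_sP_{t,t'}\,\nu_{t'}}{\sqrt{\mu_t(\nu)}},\qquad
\Phi_n=\sup_{\nu\in[0,E]^n}\frac12\ln\det\big(\mathrm{Id}+nG_\nu^{\mathsf T}G_\nu\big),
\]
where rows with $\mu_t(\nu)=0$ are set to zero. For positive $\nu$, the matrix $G_\nu^{\mathsf T}G_\nu$ is the Fisher information about the logarithms of the release rates at $x=\nu$.

\begin{theorem}\label{thm:general}
For every $\lambda_0\ge0$, every $n\ge3$, every $K$ and every profile,
\begin{equation}\label{eq:general}
\Phi_n-O(n)\le\ln\NID\le\min\Big\{\Phi_n+n\ln\ln n,\ \tfrac12n\ln n\Big\}+O(n),
\end{equation}
with constants that depend only on $T_s,\hat E,\bar E,\lambda_1,\lambda_2$. Hence the strong converse holds, and
\[
\CID=\liminf_{n\to\infty}\frac{\Phi_n}{n\ln n}\le\frac12 .
\]
\end{theorem}

These formulas can be evaluated for the following profiles.

\begin{corollary}\label{cor:examples}
In (a), let $\lambda_0\ge0$ and $K$ be arbitrary. In (b)--(d), let $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let $\lambda_0>0$ unless stated otherwise.
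\begin{enumerate}
\item[(a)] If $p_0\ge n^{-o(1)}$, then $\CID=\frac12$. If $p_0$ is bounded away from zero, then $\ln\NID=\frac12n\ln n+O(n)$.
\item[(b)] If $p_0\ge p_1\ge\dots\ge p_K$, then
\[
\CID=\liminf_{n\to\infty}\Big(\frac12+\frac{\ln p_0}{\ln n}\Big)^{\!+}.
\]
For the uniform profile $p_k=1/(K+1)$ this equals $(\frac12-\kappa)^+$, and $\ln\NID=\Theta(n^{3/2-\kappa})$ when $\kappa\ge\frac12$.
\item[(c)] For the binomial profile $p_k=\binom Kk2^{-K}$, we have $\CID=0$ and
\[
\ln\NID=\Big(\frac2{3\pi}+o(1)\Big)\,n^{1-\kappa/2}(\ln n)^{3/2}.
\]
\item[(d)] Let $0\le\alpha\le\frac12$ and $K'=\lfloor K/2\rfloor$. Put $p_1=n^{-\alpha}$ and $p_{2k}=(1-n^{-\alpha})\binom{K'}k2^{-K'}$ for $0\le k\le K'$, and let all other taps vanish. Then $\CID=\frac12-\alpha$. If instead $\lambda_0=0$, then $\CID\ge\frac{1-\alpha}4$.
\end{enumerate}
\end{corollary}

Part (a) covers any fixed arrival-time distribution with positive mass in the first slot, truncated to $K+1$ taps and normalized. Such ISI costs no capacity, however long it is. The lower bound in \eqref{eq:old}, which is stated in \cite{ISI,ZCBD} without a condition on how the taps vary with $n$, therefore holds for these profiles. It fails for the uniform profile when $\kappa>\frac13$, and for the binomial profile for every $\kappa\in(0,1)$. Part (d) shows that every value in $[0,\frac12]$ is a capacity. It also shows that \eqref{eq:formula} needs $\lambda_0>0$: at $\alpha=\frac12$, the capacity is zero for every positive dark current, and at least $\frac18$ without dark current.

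Now suppose that the sender sees the past counts through a noiseless link.

\begin{definition}
Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,K,\lambda_1,\lambda_2)$ DIF code consists of strategies $\boldsymbol f_i=(f_i^1,\dots,f_i^n)$ and sets $\mathcal D_i\subset\mathbb N_0^m$, $i\in[N]$. The inputs $x_t=f_i^t(y_1,\dots,y_{t-1})$ must satisfy \eqref{eq:power} for every output sequence. Given the past counts, $Y_t$ is $\Pois(\mu_t(x))$. The resulting output laws $Q_i$ must satisfy $Q_i(\mathcal D_i^c)\le\lambda_1$ and $Q_i(\mathcal D_{i'})\le\lambda_2$ for all $i$ and all $i'\neq i$.
\end{definition}

Let $\NIDF$ be the largest size of such a code, and let
\[
\CIDF=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}\frac1n\ln\ln\NIDF .
\]
Write $h(\mu)$ for the entropy of $\Pois(\mu)$.

\begin{theorem}\label{thm:feedback}
Let $\lambda_0\ge0$ and $K=o(n)$. For every sequence of profiles and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
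\[
\CIDF=\lim_{n\to\infty}\frac1n\ln\ln\NIDF=h(\lambda_0+T_sE).
\]
\end{theorem}

Under the peak constraint alone ($E=\hat E$), the lower bound in \cite{ZCBD} is the limit of $\frac1{K+1}\sum_kh(\lambda_0+p_kT_s\hat E)$. Since $h$ is increasing and concave, this average lies between $h(\lambda_0)$ and $h(\lambda_0+T_s\hat E/(K+1))$. It is thus below capacity whenever $K\ge1$, and it tends to $h(\lambda_0)$ as $K\to\infty$.

\section{Proof of Main Results}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:spectral}}

We begin with three lemmas. The first turns a packing into a code. Placing codewords on spheres at several scales, and testing one radial projection for each scale, is the idea of \cite{galaxy,CDBWGauss,CDBWBern}. Those papers build the codebook layer by layer, whereas we need to find such a structure inside a given set. We do so with random balls, as in \cite{CCGGP}, and keep the points that are well placed at every scale, as in \cite{MN}.

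\begin{lemma}\label{lem:code}
Let $r\ge1$, $\tau>0$ and $S:\mathbb N_0^m\to\R^r$. Let $\mathcal A\subset\R^r$ be a finite set with pairwise distances greater than $128\tau$. Let $\mathcal G$ be a Borel set of unit vectors that contains the standard basis and has normalized surface measure at least $\frac12$. Suppose that each $a\in\mathcal A$ has an admissible input $u_a$ under which
\begin{equation}\label{eq:tail}
\Pr\big[\,|\ip{v}{S(Y)-a}|>j\tau\,\big]\le\varepsilon_j\qquad\text{for all }v\in\mathcal G\text{ and }j=1,2,\dots,
\end{equation}
where $\sum_j\varepsilon_j\le\min\{\lambda_1,\lambda_2\}$. Then $\NID\ge2^{-26r}|\mathcal A|$.
\end{lemma}

\begin{proof}
By rescaling, assume $\tau=1$. Put
\[
J=\lceil\log_2r\rceil,\qquad\rho_j=2^{2^j+2j+6},\qquad R_j=2^j\rho_j .
\]
Then $\rho_0=128$, $\rho_J\ge64r^2$, and $\rho_{j-1}^2/(2R_j)=2^{j+1}$ for $j\ge1$.

\emph{Selection.} For each $j\in[J]$, independently, draw an infinite sequence of independent uniform points from a ball that contains the $(R_j+\rho_j)$-neighborhood of $\mathcal A$. Let $z_j(a)$ be the first point of this sequence within distance $R_j+\rho_j$ of $a$. It exists almost surely, and it is uniform in the ball of that radius around $a$. Keep $a$ if, for every $j\in[J]$,
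\begin{equation}\label{eq:keep}
R_j-1\le\norm{a-z_j(a)}\le R_j\qquad\text{and}\qquad v_{a,j}:=\frac{a-z_j(a)}{\norm{a-z_j(a)}}\in\mathcal G .
\end{equation}
The length and the direction of $a-z_j(a)$ are independent. So, for one $j$, the event \eqref{eq:keep} has probability at least
\[
\frac12\cdot\frac{R_j^r-(R_j-1)^r}{(R_j+\rho_j)^r}\ge\frac{(1+2^{-j})^{-r}}{2R_j}\ge\frac{e^{-r2^{-j}}}{2R_j}.
\]
Moreover,
\[
\sum_{j=1}^J\log_2(2R_j)=\sum_{j=1}^J(2^j+3j+7)\le6\sum_{j=1}^J2^j\le24r .
\]
Each point is therefore kept with probability at least $e^{-r}2^{-24r}\ge2^{-26r}$. Fix an outcome in which the set $\mathcal B$ of kept points has $|\mathcal B|\ge2^{-26r}|\mathcal A|$. For $a\in\mathcal B$, let $v_{a,J+1},\dots,v_{a,J+r}$ be the standard basis vectors.

\emph{Separation.} We claim that for distinct $a,b\in\mathcal B$ there is a $j\in[J+r]$ with
\begin{equation}\label{eq:sep}
|\ip{v_{a,j}}{a-b}|>2j .
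\end{equation}
If $\norm{a-b}>\rho_J$, then some coordinate of $a-b$ exceeds $64r^{3/2}>2(J+r)$ in absolute value, and \eqref{eq:sep} holds. Otherwise $\rho_{j-1}<\norm{a-b}\le\rho_j$ for some $j\in[J]$. By \eqref{eq:keep}, $z_j(a)$ is within $R_j+\rho_j$ of $b$, and $z_j(b)$ is within $R_j+\rho_j$ of $a$. Neither can come before the other in the sequence, so they are the same point $z$. Hence
\[
2\ip{a-z}{a-b}=\norm{a-b}^2+\norm{a-z}^2-\norm{b-z}^2\ge\rho_{j-1}^2-2R_j>0 .
\]
Dividing by $2\norm{a-z}\le2R_j$ gives $\ip{v_{a,j}}{a-b}\ge2^{j+1}-1>2j$.

\emph{Decoding.} For $a\in\mathcal B$, use the codeword $u_a$ and the set
\[
\mathcal D_a=\big\{y:\ |\ip{v_{a,j}}{S(y)-a}|\le j\ \text{ for all }j\in[J+r]\big\}.
\]
By \eqref{eq:tail}, $W(\mathcal D_a^c|u_a)\le\sum_j\varepsilon_j\le\lambda_1$. For $b\ne a$, take $j$ as in \eqref{eq:sep}. Every $y\in\mathcal D_a$ has $|\ip{v_{a,j}}{S(y)-b}|>j$, so $W(\mathcal D_a|u_b)\le\varepsilon_j\le\lambda_2$.
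\end{proof}

The other two lemmas are standard volume estimates; compare \cite{Ball} and \cite{DPP}. We include the short proofs.

\begin{lemma}\label{lem:cube}
If a real $r\times d$ matrix $V$ has orthonormal rows, and its columns have norm at most $\gamma$, then $\Vol(V[0,1]^d)\ge\gamma^{-r}$.
\end{lemma}

\begin{proof}
The volume formula for zonotopes \cite{Shephard} states that $\Vol(V[0,1]^d)=\sum_{\mathcal S}|\det V_{\mathcal S}|$, where $V_{\mathcal S}$ runs over the $r\times r$ submatrices of $V$. Hadamard's inequality gives $|\det V_{\mathcal S}|\le\gamma^r$. The Cauchy--Binet formula gives $\sum_{\mathcal S}(\det V_{\mathcal S})^2=1$. Thus $1\le\gamma^r\sum_{\mathcal S}|\det V_{\mathcal S}|$.
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
Let $G$ be a real matrix with $n$ columns and singular values $\sigma_1,\dots,\sigma_n$. Suppose that $\xi_1,\dots,\xi_N\in\R^n$ have norm at most $R$, and that $\norm{G(\xi_i-\xi_{i'})}\ge\varepsilon>0$ for $i\ne i'$. Then $\ln N\le\sum_j\ln^+(8R\sigma_j/\varepsilon)$.
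\end{lemma}

\begin{proof}
We may assume $G=\diag(\sigma_1,\dots,\sigma_n)$. Delete the coordinates with $R\sigma_j\le\varepsilon/4$. The deleted part of $G(\xi_i-\xi_{i'})$ has norm at most $\varepsilon/2$, so the shortened vectors $G\xi_i$ are at least $\varepsilon/2$ apart. If no coordinate remains, then $N=1$. Otherwise these vectors lie in an ellipsoid $\mathcal E$ with semi-axes $R\sigma_j>\varepsilon/4$. The open balls of radius $\varepsilon/4$ around them are disjoint and lie in $2\mathcal E$. Comparing volumes proves the lemma.
\end{proof}

\textit{Converse.} We start from the distance condition of \cite{ZCBD}. Define
\[
d(x,x')=\norm{\sqrt{\mu(x)}-\sqrt{\mu(x')}} .
\]
The Bhattacharyya coefficient of $\Pois(\mu)$ and $\Pois(\mu')$ is $\sum_ye^{-(\mu+\mu')/2}(\mu\mu')^{y/2}/y!=e^{-(\sqrt\mu-\sqrt{\mu'})^2/2}$. So the coefficient $F$ of $W(\cdot|x)$ and $W(\cdot|x')$ satisfies $F^2=e^{-d(x,x')^2}$. Their total variation distance is at most $\sqrt{1-F^2}$. For two codewords of a DI code it is at least $1-\lambda_1-\lambda_2$. Therefore, for every $\lambda_0\ge0$,
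\begin{equation}\label{eq:dist}
d(u_i,u_{i'})\ge\sqrt\Delta\qquad(i\ne i').
\end{equation}
All means are at least $\lambda_0>0$, so $d(x,x')\le T_s\norm{P(x-x')}/(2\sqrt{\lambda_0})$. Admissible inputs satisfy $\norm x^2\le n\hat EE$. Lemma~\ref{lem:ellipsoid}, with $G=P$ and $\varepsilon=2\sqrt{\lambda_0\Delta}/T_s$, gives
\[
\ln\NID\le\sum_{j=1}^n\ln^+\big(s\,\sigma_j(P)\big),\qquad s=c_2\sqrt{n/\Delta}.
\]

To compare the singular values with the spectrum, fix $\phi\in\R$ and put $\theta_l=\phi+2\pi l/m$ for $l\in[m]$. The $m\times m$ matrix $H$ with entries $H_{l,t}=m^{-1/2}e^{\ii t\theta_l}$ is unitary. Let $H'$ consist of its first $n$ columns. Then $HP=\diag(\hat p(\theta_1),\dots,\hat p(\theta_m))\,H'$, and $H'$ has operator norm $1$. So the $j$-th largest singular value of $P$ is at most the $j$-th largest of the numbers $|\hat p(\theta_l)|$, and
\[
\ln\NID\le\sum_{l=1}^m\ln^+\big(s\,|\hat p(\phi+2\pi l/m)|\big).
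\]
Averaging over $\phi\in[0,2\pi]$ gives the upper bound in \eqref{eq:main}.

\textit{Achievability.} Now let $s=c_1\sqrt{n/L}$. We may assume $I_{\bp}(s)>0$. Since $c_1\le1$ and $|\hat p|\le1$, this forces $L\le n$.

\emph{Step 1: the frequencies.} By averaging, there is a $\phi$ with $\sum_{l=1}^n\ln^+(s|\hat p(\phi+2\pi l/n)|)\ge nI_{\bp}(s)$. Let $\theta_1,\dots,\theta_q$ now denote those points $\phi+2\pi l/n$, $l\in[n]$, at which $s|\hat p|>1$. Then $q\ge1$ and
\begin{equation}\label{eq:freq}
\sum_{l=1}^q\ln\big(s|\hat p(\theta_l)|\big)\ge nI_{\bp}(s).
\end{equation}
Let $A$ be the $q\times m$ matrix $A_{l,t}=n^{-1/2}e^{\ii t\theta_l}$, let $U$ consist of its first $n$ columns, and let $\Lambda=\diag(\hat p(\theta_1),\dots,\hat p(\theta_q))$. Then $UU^*=\mathrm{Id}$ and $AP=\Lambda U$. Identify $\C^q$ with $\R^r$, $r=2q$, with the real inner product. The receiver computes
\[
S(Y)=A(Y-\lambda_0\mathbf 1),
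\]
whose mean under the input $x$ is $T_s\Lambda Ux$.

\emph{Step 2: the packing.} Put $\tau=(4B+3)\sqrt L$ and $\varrho=128\tau$. Let $\mathcal Z=T_s\Lambda U[0,E]^n$, and let $\mathcal A$ be a maximal subset of $\mathcal Z$ with pairwise distances greater than $\varrho$. For each $a\in\mathcal A$, choose $u_a\in[0,E]^n$ with $T_s\Lambda Uu_a=a$.

The set $\mathcal Z$ may have volume zero in $\R^r$, so we work with
\[
\mathcal Z+\ii\mathcal Z=T_sE\,\Lambda U\big([0,1]^n+\ii[0,1]^n\big).
\]
As a real map $\R^{2n}\to\R^{2q}$, the matrix $U$ has orthonormal rows, and all of its $2n$ columns have norm $\sqrt{q/n}$. The real determinant of $\Lambda$ is $\prod_l|\hat p(\theta_l)|^2$. By Lemma~\ref{lem:cube},
\[
\Vol(\mathcal Z+\ii\mathcal Z)\ge(T_sE)^{2q}\Big(\frac nq\Big)^q\prod_{l=1}^q|\hat p(\theta_l)|^2 .
\]
By maximality, the closed balls of radius $\varrho$ around the points of $\mathcal A$ cover $\mathcal Z$. Hence the balls of radius $2\varrho$ around the points $a+\ii a'$, with $a,a'\in\mathcal A$, cover $\mathcal Z+\ii\mathcal Z$. There are at most $|\mathcal A|^2$ of them, and each has volume $\pi^q(2\varrho)^{2q}/q!\le(4\pi e\varrho^2/q)^q$. Since $2\varrho\sqrt{\pi e}\le2^{10}\tau$, we get
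\begin{equation}\label{eq:packing}
|\mathcal A|\ge\prod_{l=1}^q\frac{T_sE\sqrt n\,|\hat p(\theta_l)|}{2^{10}\tau}=2^{52q}\prod_{l=1}^q\big(s|\hat p(\theta_l)|\big).
\end{equation}

\emph{Step 3: the test directions.} Poisson noise is not sub-Gaussian, so we use only tests that spread their weight over many slots. The columns $A_t\in\R^r$ of $A$ have norm $\sqrt{q/n}$, and their coordinates are at most $n^{-1/2}$ in absolute value. For a unit vector $v\in\R^r$, put
\[
\Gamma(v)=\sum_{t=1}^m\Big(\cosh\big(\sqrt L\ip{v}{A_t}\big)-1\Big),\qquad\mathcal G=\{v:\Gamma(v)\le2L\}.
\]
We have $m\le2n$, $L\le n$, and $\cosh w-1\le w^2$ for $|w|\le1$. So $\mathcal G$ contains the standard basis. A uniformly random unit vector satisfies
\[
\Ex v_1^{2k}=\frac{(2k-1)!!}{r(r+2)\cdots(r+2k-2)}\le\frac{(2k-1)!!}{r^k},
\]
and hence $\Ex\cosh\ip vb\le e^{\norm b^2/(2r)}$ for all $b\in\R^r$. This gives $\Ex\Gamma(v)\le2n(e^{L/(4n)}-1)\le L$. By Markov's inequality, $\mathcal G$ has measure at least $\frac12$.

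For $Y_t\sim\Pois(\mu_t)$ with $\mu_t\le B$, and any real $w$,
\[
\ln\Ex e^{w(Y_t-\mu_t)}=\mu_t(e^w-1-w)\le2B(\cosh w-1).
\]
Under the input $u_a$, we have $\ip v{S(Y)-a}=\sum_t\ip v{A_t}(Y_t-\mu_t(u_a))$. For $v\in\mathcal G$, independence gives $\Ex e^{\pm\sqrt L\ip v{S(Y)-a}}\le e^{4BL}$. Therefore
\[
\Pr\big[\,|\ip v{S(Y)-a}|>j\tau\,\big]\le2e^{4BL-j(4B+3)L}\le2e^{-3jL}=:\varepsilon_j .
\]
As $L\ge1$, we have $\sum_j\varepsilon_j\le e^{-L}\le\min\{\lambda_1,\lambda_2\}$. Lemma~\ref{lem:code} now gives $\NID\ge2^{-52q}|\mathcal A|$. With \eqref{eq:packing} and \eqref{eq:freq}, this is the lower bound in \eqref{eq:main}.

\textit{The capacity.} We have $|I_{\bp}(cs)-I_{\bp}(s)|\le|\ln c|$ for $c>0$, and $0\le I_{\bp}(\sqrt n)\le\frac12\ln n$. For fixed errors, \eqref{eq:main} thus yields
\[
\ln\NID=nI_{\bp}(\sqrt n)+O(n+K\ln n),
\]
uniformly in the profile. For $K=o(n)$, dividing by $n\ln n$ gives \eqref{eq:formula} and the strong converse.\hfill\qed

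\subsection{Proof of Theorem \ref{thm:general}}

If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $G_\nu$, then
\begin{equation}\label{eq:det}
0\le\frac12\ln\det\big(\mathrm{Id}+nG_\nu^{\mathsf T}G_\nu\big)-\sum_{j=1}^n\ln^+(\sqrt n\,\sigma_j)\le\frac n2\ln2 .
\end{equation}
We will consider inputs of the form $x=\diag(\nu)\xi$. For these, a slot with $\mu_t(\nu)=0$ also has $\mu_t(x)=0$, and can be ignored.

\textit{Achievability.} Fix $\nu\in[0,E]^n$, and let $r$ be the number of indices $j$ with $\sqrt n\,\sigma_j>1$. By \eqref{eq:det}, it suffices to prove
\begin{equation}\label{eq:goal}
\ln\NID\ge\sum_{j=1}^r\ln(\sqrt n\,\sigma_j)-O(n)
\end{equation}
uniformly in $\nu$. We may assume $r\ge1$.

For $\xi\in[0,1]^n$, the input $x=\diag(\nu)\xi$ is admissible, and $\mu(x)\le\mu(\nu)$. Under this input, the vector with entries $(Y_t-\lambda_0)/\sqrt{\mu_t(\nu)}$ has mean $G_\nu\xi$ and covariance at most $\mathrm{Id}$. Let $S(Y)\in\R^r$ list its inner products with the first $r$ left singular vectors of $G_\nu$. Then $S(Y)$ has covariance at most $\mathrm{Id}$ and mean $\Sigma V\xi$. Here $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$, and the rows of $V$ are the first $r$ right singular vectors.

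Put $\tau^2=2/\min\{\lambda_1,\lambda_2\}$, and let $\mathcal A$ be a maximal subset of $\Sigma V[0,1]^n$ with pairwise distances greater than $128\tau$. By Chebyshev's inequality, \eqref{eq:tail} holds with $\varepsilon_j=(j\tau)^{-2}$ and with $\mathcal G$ the whole sphere. By Lemma~\ref{lem:cube} with $\gamma=1$, the set $\Sigma V[0,1]^n$ has volume at least $\sigma_1\cdots\sigma_r$. The unit ball of $\R^r$ has volume at most $e^{n/2}\int_{\R^r} e^{-n\norm z^2/2}dz=e^{n/2}(2\pi/n)^{r/2}$. The balls of radius $128\tau$ around $\mathcal A$ cover $\Sigma V[0,1]^n$, so
\[
|\mathcal A|\ge e^{-n/2}\prod_{j=1}^r\frac{\sqrt n\,\sigma_j}{128\tau\sqrt{2\pi}} .
\]
Since $r\le n$, Lemma~\ref{lem:code} gives \eqref{eq:goal}.

\textit{Converse.} The number $\sqrt{\mu_t(x)}$ is the norm of the vector with entries $\sqrt{\lambda_0}$ and $\sqrt{T_sP_{t,t'}x_{t'}}$, $t'\in[n]$. The reverse triangle inequality and the unit column sums of $P$ give
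\begin{equation}\label{eq:contract}
d(x,x')^2\le T_s\sum_{t,t'}P_{t,t'}\Big(\sqrt{x_{t'}}-\sqrt{x'_{t'}}\Big)^2=T_s\norm{\sqrt x-\sqrt{x'}}^2 .
\end{equation}
The vectors $\sqrt{u_i}$ have norm at most $\sqrt{nE}$. By \eqref{eq:dist}, \eqref{eq:contract} and Lemma~\ref{lem:ellipsoid} with $G=\sqrt{T_s}\,\mathrm{Id}$,
\[
\ln\NID\le n\ln^+\big(8\sqrt{nT_sE/\Delta}\big)=\tfrac12n\ln n+O(n).
\]

For the bound in terms of $\Phi_n$, we sort the codewords by the orders of magnitude of their entries. Let $\ell=O(\ln n)$ be the least nonnegative integer with $nT_s\hat E2^{-\ell}\le\Delta/16$. For a codeword $x$, form $\tilde x$ by setting all entries $x_t\le\hat E2^{-\ell}$ to zero. By \eqref{eq:contract}, $d(x,\tilde x)\le\sqrt\Delta/4$. By \eqref{eq:dist}, distinct codewords then satisfy $d(\tilde x,\tilde x')\ge\sqrt\Delta/2$.

Give $x$ the label $\nu\in[0,E]^n$ defined by
\[
\nu_t=\begin{cases}E2^{-k}&\text{if }\hat E2^{-k-1}<x_t\le\hat E2^{-k}\text{ with }0\le k<\ell,\\0&\text{if }\tilde x_t=0.\end{cases}
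\]
There are at most $(\ell+1)^n$ labels. We can write $\tilde x=\diag(\nu)\xi$ with $\xi\in[\frac12,\hat E/E]^n$, and so $\mu(\tilde x)\ge\mu(\nu)/2$. For two codewords with the same label,
\[
\frac\Delta4\le\sum_t\frac{(\mu_t(\tilde x)-\mu_t(\tilde x'))^2}{\big(\sqrt{\mu_t(\tilde x)}+\sqrt{\mu_t(\tilde x')}\big)^2}\le\frac12\norm{G_\nu(\xi-\xi')}^2 .
\]
Apply Lemma~\ref{lem:ellipsoid} with $R=\sqrt n\,\hat E/E$ and $\varepsilon=\sqrt{\Delta/2}$, and then \eqref{eq:det}. It follows that at most $e^{\Phi_n+O(n)}$ codewords share a label. Hence
\[
\ln\NID\le\Phi_n+n\ln(\ell+1)+O(n)\le\Phi_n+n\ln\ln n+O(n).
\]
This proves \eqref{eq:general}. Dividing by $n\ln n$ gives the remaining claims.\hfill\qed

\subsection{Proof of Corollary \ref{cor:examples}}

(a) Take $\nu=E\mathbf 1$. The first $n$ rows of $G_\nu$ form a triangular matrix with diagonal entries at least $T_sEp_0/\sqrt B$. Deleting rows can only decrease $G_\nu^{\mathsf T}G_\nu$ in the positive semidefinite order, so $\Phi_n\ge n\ln^+(p_0\sqrt n)-O(n)$. Theorem~\ref{thm:general} gives
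\begin{equation}\label{eq:firsttap}
n\ln^+(p_0\sqrt n)-O(n)\le\ln\NID\le\tfrac12n\ln n+O(n),
\end{equation}
which implies both claims.

(b) For a nonincreasing profile, the absolute values of the coefficients of $(1-e^{\ii\theta})\hat p(\theta)$ sum to $2p_0$. Thus $|\hat p(\theta)|\le p_0/|\sin(\theta/2)|$. The mean of $-\ln|\sin(\theta/2)|$ over a period is $\ln2$, so $I_{\bp}(s)\le\ln^+(sp_0)+\ln2$. Together with \eqref{eq:main} and \eqref{eq:firsttap}, this gives the capacity.

For the uniform profile and $0<|\theta|\le\pi$,
\[
|\hat p(\theta)|=\frac{|\sin((K+1)\theta/2)|}{(K+1)|\sin(\theta/2)|}\le\frac\pi{(K+1)|\theta|}.
\]
Integrating gives $I_{\bp}(s)\le s/(K+1)$ for all $s$. Now let $\kappa\ge\frac12$ and $s=c_1\sqrt{n/L}$, so that $s\le K+1$ and $s\to\infty$. We have $s|\hat p(\theta)|\ge2$ whenever $|\theta|\le s/(2K+2)$ and $|\sin((K+1)\theta/2)|\ge\frac12$. These $\theta$ form a set of measure $(\frac23+o(1))\,s/(K+1)$. Both sides of \eqref{eq:main} are therefore of order $n^{3/2}/K$.

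(c) Here $|\hat p(\theta)|=\cos^K(\theta/2)\le e^{-K\theta^2/8}$ for $|\theta|\le\pi$. Let $s=c\sqrt n$ with $c>0$ fixed. For large $n$, the integrand of $I_{\bp}(s)$ vanishes unless $|\theta|\le\theta_0:=\sqrt{8\ln s/K}$. Since $\theta_0\to0$, we have $\ln\cos(\theta/2)=-(1+o(1))\theta^2/8$ uniformly on that range. Hence
\[
I_{\bp}(s)=\frac{1+o(1)}{2\pi}\int_{-\theta_0}^{\theta_0}\Big(\ln s-\frac{K\theta^2}8\Big)d\theta
=\Big(\frac2{3\pi}+o(1)\Big)\theta_0\ln s
=\Big(\frac2{3\pi}+o(1)\Big)\frac{(\ln n)^{3/2}}{\sqrt K}.
\]
The leading term does not depend on $c$, so the two sides of \eqref{eq:main} agree asymptotically.

(d) We have $|\hat p(\theta)-n^{-\alpha}e^{\ii\theta}|\le|\cos\theta|^{K'}$. For $\theta\notin\pi\mathbb Z$, the right side decays faster than any power of $n$, so $\ln|\hat p(\theta)|/\ln n\to-\alpha$. The integrand in \eqref{eq:formula} lies in $[0,\frac12]$, and bounded convergence gives $\CID=\frac12-\alpha$.

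For $\lambda_0=0$, take $\nu_t=E$ for even $t$ and $\nu_t=0$ for odd $t$. For even $t\le n$, we have $\mu_{t+1}(\nu)=T_sEn^{-\alpha}$. Row $t+1$ of $G_\nu$ then has exactly one nonzero entry, equal to $\sqrt{T_sEn^{-\alpha}}$, in column $t$. Keeping only these rows gives $\Phi_n\ge\frac12\lfloor n/2\rfloor\ln(1+T_sEn^{1-\alpha})$. By Theorem~\ref{thm:general}, $\CID\ge\frac{1-\alpha}4$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:feedback}}

Both directions follow the method of Ahlswede and Dueck \cite{ADF}. For achievability, we replace the isolated pulses of \cite{ZCBD} by constant inputs, which pass through the ISI unchanged after $K$ slots. For the converse, we must handle the memory and the infinite output alphabet. Put $\mu^*=\lambda_0+T_sE$ and $h^*=h(\mu^*)$, and fix $\varepsilon\in(0,h^*)$.

We use the known fact that $h$ is concave and increasing. To verify it, write $h(\mu)=\mu-\mu\ln\mu+\Ex\ln Y!$ with $Y\sim\Pois(\mu)$, and use $\frac d{d\mu}\Ex g(Y)=\Ex[g(Y+1)-g(Y)]$. This gives
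\[
h''(\mu)=-\frac1\mu+\Ex\ln\frac{Y+2}{Y+1}\le-\frac1\mu+\Ex\frac1{Y+1}=-\frac{e^{-\mu}}\mu<0 .
\]
So $h$ is continuous, nonnegative and strictly concave on $[0,\infty)$, and therefore strictly increasing.

\textit{Achievability.} Let $\eta=\min\{\lambda_1,\lambda_2\}/4$, $M=\lceil1/\eta\rceil$, $n_2=\lceil\sqrt n\rceil$ and $n_1=n-2K-n_2$. Message $i$ is assigned a function $F_i:\mathbb N_0^{n_1}\to[M]$, chosen below.

The sender first uses the rate $E$ for $K+n_1$ slots. The counts $Z=(Y_{K+1},\dots,Y_{K+n_1})$ are independent $\Pois(\mu^*)$ variables, known to both parties. Call their joint law $Q$. In the remaining $K+n_2$ slots, the sender uses the rate $EF_i(Z)/M$. All inputs lie in $(0,E]$, so \eqref{eq:power} holds.

Given $Z$, the counts $Y_{n-n_2+1},\dots,Y_n$ are independent with mean $\lambda_0+T_sEF_i(Z)/M$. The receiver estimates $F_i(Z)$ by rounding their average to the nearest of the $M$ possible means. By Chebyshev's inequality, the estimate is wrong with probability at most $\eta$ when $n$ is large. The receiver accepts $i'$ if the estimate equals $F_{i'}(Z)$. The type I error is at most $\eta$, and the type II error is at most $\eta+Q(F_i=F_{i'})$.

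By the law of large numbers, for large $n$ there is a finite set $\mathcal T$ with $Q(\mathcal T)\ge1-\eta$ and $Q(z)\le e^{-n_1(h^*-\varepsilon)}$ for all $z\in\mathcal T$. Choose the values $F_i(z)$, for $i\in[N]$ and $z\in\mathcal T$, independently and uniformly from $[M]$. Put $F_i=1$ outside $\mathcal T$. For $i\ne i'$, Hoeffding's inequality gives
\[
\Pr\Big[\sum_{z\in\mathcal T}Q(z)\mathbf 1\{F_i(z)=F_{i'}(z)\}>\frac1M+\eta\Big]
\le\exp\Big(-\frac{2\eta^2}{\sum_{z\in\mathcal T}Q(z)^2}\Big)
\le\exp\big(-2\eta^2e^{n_1(h^*-\varepsilon)}\big).
\]
Take $N=\lfloor\exp(\eta^2e^{n_1(h^*-\varepsilon)})\rfloor$. By the union bound over the fewer than $N^2$ pairs, some choice of functions has $Q(F_i=F_{i'})\le3\eta$ for all $i\ne i'$. Both errors are then at most $4\eta$. Since $n_1/n\to1$, we get $\liminf_n\frac1n\ln\ln\NIDF\ge h^*-\varepsilon$.

\textit{Converse.} Fix a DIF code and a message $i$. Under $Q_i$, the mean $\mu_t\in[0,B]$ is a function of $Y_1,\dots,Y_{t-1}$. For every output sequence, $\sum_{t=1}^m\mu_t=m\lambda_0+T_s\sum_tx_t\le m\mu^*$. As $h$ is concave and increasing, $\sum_th(\mu_t)\le mh^*$.

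Write $-\ln Q_i(Y)=\sum_t\iota_t$, where $\iota_t=\mu_t-Y_t\ln\mu_t+\ln Y_t!$ and $0\ln0=0$. Given the past, $\iota_t$ has mean $h(\mu_t)$. Its conditional second moment is bounded in terms of $B$ alone, because $(\mu+\mu^2)\ln^2\mu$ is bounded on $(0,B]$ and $\ln y!\le y^2$. So $\iota_t-h(\mu_t)$ and $Y_t-\mu_t$ are martingale differences with bounded variances. Define
\[
\Omega=\Big\{y\in\mathbb N_0^m:\sum_ty_t\le m(B+1)\Big\},\qquad
\mathcal S_i=\big\{y\in\mathcal D_i\cap\Omega:\ Q_i(y)\ge e^{-m(h^*+\varepsilon)}\big\}.
\]
Chebyshev's inequality gives $Q_i(\mathcal S_i)\ge1-\lambda_1-O(1/m)$, uniformly over codes and messages. For large $n$, this exceeds $\lambda_2$.

The sets $\mathcal S_i$ are then nonempty and pairwise distinct. Indeed, $\mathcal S_i=\mathcal S_{i'}$ with $i\ne i'$ would give $Q_i(\mathcal D_{i'})\ge Q_i(\mathcal S_i)>\lambda_2$. Each $\mathcal S_i$ is a subset of $\Omega$ with at most $e^{m(h^*+\varepsilon)}$ elements, and $|\Omega|=\binom{m+\lfloor m(B+1)\rfloor}m\le2^{m(B+2)}$. There are at most $|\Omega|^k$ nonempty subsets of $\Omega$ with at most $k$ elements, so
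\[
\ln\NIDF\le e^{m(h^*+\varepsilon)}\,m(B+2)\ln2 .
\]
Since $m/n\to1$, we get $\limsup_n\frac1n\ln\ln\NIDF\le h^*+\varepsilon$. Letting $\varepsilon\to0$ proves the theorem.\hfill\qed

\section{Conclusion}
\label{sec:conclusion}

We determined the DI capacity of the power-constrained DTPC with ISI for every sequence of profiles. With positive dark current and sublinear memory, a frequency attenuated by the factor $n^{-\alpha}$ contributes $(\frac12-\alpha)^+$, and the capacity is the lower limit of the average contribution. Without dark current the capacity can be larger, but it never exceeds $\frac12$. With noiseless feedback and sublinear memory, the profile has no effect on the capacity.

Several questions remain. The constants $c_1$ and $c_2$ are far apart and were not optimized, so \eqref{eq:main} does not give the coefficient of the linear term in $\ln\NID$. We do not know whether the term $n\ln\ln n$ in Theorem~\ref{thm:general} is needed, or whether $\Phi_n$ has a simpler form when $\lambda_0=0$. Finally, our codes come from a random selection, and we give no efficient construction.

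\end{document}
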